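# Worst-Case Signal Thresholds of KOO Methods for Selection of Variables in Normal Multivariate Regression with Different Variances and Few Residual Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the consistency of knock-one-out (KOO) methods extends in normal multivariate regression with independent responses and unknown, different variances. The sample size $n$ and the numbers $p$ of responses and $k$ of explanatory variables satisfy $p/n\to c_1\in(0,\infty)$ and $k\to\infty$, while $m=n-k\ge1$ may stay bounded. There are at most $s$ true variables, each with total noncentrality at least $\Delta$. We determine how large $\Delta$ must be for some KOO method, based on any criterion computed from the residuals, to be uniformly consistent for all full-rank designs.

For $m\ge5$ the threshold is asymptotically $\{(m-2)/(m-4)\}^{1/2}\Delta_0$, where $\Delta_0=2\sqrt p(\sqrt{\log k}+\sqrt{\log s})$ is the threshold for known variances. For $m\le4$ the condition is $\Delta/(p^{2/m}\log k\log 2s)\to\infty$. The lower bounds are proved for orthogonal designs. A method with two KOO passes attains $\Delta_0$ itself when $m\ge5$. When $m\le4$ and $s=k$, no method attains a constant multiple of $\Delta_0$, for any design.

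*AMS subject classification:* primary 62H12; secondary 62C20, 62J05

*Key Words and Phrases:* Consistency, Covariance structures, KOO methods, Lower bounds, Multivariate linear regression, Nearly saturated designs.

## 1. Introduction

Let $\mathbf Y:n\times p$ contain the observations of $p$ responses, and let $\mathbf X:n\times k$ be a nonrandom design matrix of rank $k$. Our model is

$$\mathbf Y\sim \mathrm N_{n\times p}(\mathbf X\boldsymbol\Theta,\boldsymbol\Sigma\otimes\mathbf I_n).\tag{1.1}$$

The aim is to find the set $\boldsymbol j_*\subset\boldsymbol\omega=\{1,\dots,k\}$ of true variables, that is, of nonzero rows of $\boldsymbol\Theta$. A KOO method, which goes back to Nishii et al. (1988), avoids a search over all subsets. It decides on the variable $j$ by comparing only the models $\boldsymbol\omega$ and $\boldsymbol\omega\backslash j$. With a general information criterion it selects

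$$\widehat{\boldsymbol j}=\{j\mid \mathrm{GIC}_{\boldsymbol\omega\backslash j}>\mathrm{GIC}_{\boldsymbol\omega}\}.\tag{1.2}$$

Fujikoshi and Sakurai (2022) studied (1.2) under three covariance structures: (1) $\boldsymbol\Sigma=\sigma^2\mathbf I_p$, (2) $\boldsymbol\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$, and (3) the uniform structure. The new features of their work were the structure (2) and a growing $k$. Their conditions for consistency include a finite $\boldsymbol j_*$, total noncentralities of order $np$, and $p/n\to c_1$, $k/n\to c_2$ with $c_1+c_2<1$. For unstructured $\boldsymbol\Sigma$, see Oda and Yanagihara (2020) and Bai et al. (2023). The latter use noncentralities of order $p$, again with $c_1+c_2<1$. Criteria which allow $p>n$ were given by Oda (2020).

Lower bounds are available when the noise distribution is known; see Butucea and Stepanova (2017), Gao and Stoev (2020) and Butucea et al. (2023). The last paper treats group selection. It also shows that, for independent observations with known distributions and monotone likelihood ratio, rules which decide on each variable separately are essentially minimax. In our notation the threshold for known variances is

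$$\Delta_0=2\sqrt p\,\bigl(\sqrt{\log k}+\sqrt{\log s}\bigr),\tag{1.3}$$

where $s$ bounds the number of true variables.

In this paper we take both features of Fujikoshi and Sakurai (2022) to their limit. Under the structure (2) we allow $k$ to be as large as $n-1$. Each of the $p$ variances is then estimated with only $m=n-k$ degrees of freedom, as in the problem of Neyman and Scott (1948). The table gives the smallest total noncentrality $\Delta$ which permits uniform consistency for all designs. Here $\gg$ means that the ratio tends to infinity.

| | Best KOO method | Best of all methods |
|---|---|---|
| $m\ge5$, any $s$ | $\sqrt{(m-2)/(m-4)}\,\Delta_0$ | $\Delta_0$ |
| $m\le4$, $s=o(k)$ | $\Delta\gg p^{2/m}\log k\log2s$ | $\Delta_0$ |
| $m\le4$, $s=k$ | $\Delta\gg p^{2/m}(\log k)^2$ | $p^{2/m}$ up to logarithmic factors, and $\gg\Delta_0$ |

The KOO column cannot be improved by any choice of criterion or penalty. For example, with $m=5$ every KOO method needs $\sqrt3$ times the signal required for known variances. A second pass removes this loss, including its constant, without any sparsity assumption. Under the structures (1) and (3) there is no loss even for $m=1$.

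Section 2 gives notation and two identities for Student's distribution, and Section 3 describes our approach. KOO methods with $m\ge5$ and $m\le4$ are treated in Sections 4 and 5, and general methods in Section 6. Section 7 contains concluding remarks.

## 2. Notations and Preliminaries

Except in Proposition 4.1, we assume the structure (2). Let $\mathbf P_{\boldsymbol j}$ be the projection onto the span of the columns of $\mathbf X$ indexed by $\boldsymbol j$. Write $\mathbf P_{\boldsymbol\omega}-\mathbf P_{\boldsymbol\omega\backslash j}=\boldsymbol a_j\boldsymbol a_j'$. The unit vectors $\boldsymbol a_j$ are linearly independent. For the $\ell$th column $\boldsymbol y_\ell$ of $\mathbf Y$, put

$$z_{j\ell}=\frac{\boldsymbol a_j'\boldsymbol y_\ell}{\sigma_\ell},\qquad U_\ell=\frac{\boldsymbol y_\ell'(\mathbf I_n-\mathbf P_{\boldsymbol\omega})\boldsymbol y_\ell}{\sigma_\ell^2},\qquad t_{j\ell}=\frac{z_{j\ell}}{\sqrt{U_\ell}}.$$

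The vector $\boldsymbol t_j=(t_{j1},\dots,t_{jp})'$ is observable. We have $z_{j\ell}=\mu_{j\ell}+g_{j\ell}$ with $g_{j\ell}\sim\mathrm N(0,1)$, and $U_\ell\sim\chi^2_m$. Different responses are independent, and $\boldsymbol U=(U_1,\dots,U_p)$ is independent of $(g_{j\ell})$. If the design is orthogonal, that is, if $\mathbf X'\mathbf X$ is diagonal, then all the $g_{j\ell}$ are independent.

For given $\boldsymbol\Sigma$, the matrix $\boldsymbol\mu=(\mu_{j\ell})$ can take any value. The total noncentrality of the variable $j$ is

$$\delta_j^2=\sum_{\ell=1}^p\mu_{j\ell}^2=\|(\mathbf I_n-\mathbf P_{\boldsymbol\omega\backslash j})\boldsymbol x_j\|^2\,\boldsymbol\theta_j'\boldsymbol\Sigma^{-1}\boldsymbol\theta_j,\tag{2.1}$$

where $\boldsymbol x_j$ is the $j$th column of $\mathbf X$ and $\boldsymbol\theta_j'$ is the $j$th row of $\boldsymbol\Theta$.

We call a selection method a *KOO method* if its decision on $j$ is a measurable function of

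$$\mathbf E_j=(\mathbf I_n-\mathbf P_{\boldsymbol\omega\backslash j})\mathbf Y.$$

The function may depend on $j$, $\mathbf X$, $s$ and $\Delta$. Since $\mathbf E_j$ determines the residuals of both $\boldsymbol\omega\backslash j$ and $\boldsymbol\omega$, this includes (1.2) and its $C_p$ versions.

When $\mu_{j\ell}=0$, the density of $t_{j\ell}$ is

$$f_m(t)=\frac{\Gamma((m+1)/2)}{\sqrt\pi\,\Gamma(m/2)}(1+t^2)^{-(m+1)/2}.$$

The next lemma shows that a certain random signal and a certain fluctuation of the noise move $f_m$ in the same direction.

**Lemma 2.1.** *Let $m\ge3$. Let $g\sim\mathrm N(0,1)$, $U\sim\chi_m^2$ and $b$ be independent, where*

$$\Pr(b>x)=x^{-(m-2)/2},\quad x\ge1.\tag{2.2}$$

*Put $t=g/\sqrt U$ and $w=(m-2)/U$. Then*

(1) *$\sqrt b\,t$ has density $f_{m-2}$;*

(2) $\mathrm E[w(g^2-1)\mid t]\,f_m(t)=(m-2)\{f_{m-2}(t)-f_m(t)\}.$

*Proof.* Since $1/b\sim\mathrm{Beta}(m/2-1,1)$, we have $U/b\sim\chi^2_{m-2}$, which gives (1). Next, $U(1+t^2)\sim\chi^2_{m+1}$ is independent of $t$. Hence

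$$\mathrm E[w(g^2-1)\mid t]=(m-2)\Bigl(t^2-\frac{1+t^2}{m-1}\Bigr).$$

The last factor equals $f_{m-2}/f_m-1$, because $f_{m-2}/f_m=(m-2)(1+t^2)/(m-1)$. □

We use two known inequalities. For independent standard normal $g_\ell$, constants $w_\ell\ge0$ and $x>0$, each of the events

$$\sum_\ell w_\ell(g_\ell^2-1)>2\|w\|_2\sqrt x+2\|w\|_\infty x,\qquad \sum_\ell w_\ell(g_\ell^2-1)<-2\|w\|_2\sqrt x\tag{2.3}$$

has probability at most $e^{-x}$ (Laurent and Massart (2000, Lemma 1)). For independent $V_\ell\ge0$ and $x>0$,

$$\Pr\Bigl(\sum_\ell(V_\ell-\mathrm EV_\ell)\le-x\Bigr)\le\exp\Bigl(-\frac{x^2}{2\sum_\ell\mathrm EV_\ell^2}\Bigr)\tag{2.4}$$

(Maurer (2003)).

## 3. Approach to Thresholds of KOO Methods

Our assumptions are the following.

A1: $|\boldsymbol j_*|\le s$, and $\delta_j^2\ge\Delta$ for all $j\in\boldsymbol j_*$. Here $1\le s\le k$ and $\Delta>0$ may depend on $n$.

A2: $n\to\infty$, $p/n\to c_1\in(0,\infty)$, $k\to\infty$ and $m=n-k\ge1$.

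Let $\mathcal P(s,\Delta)$ be the set of parameters satisfying A1, including those with $\boldsymbol\Theta=\mathbf O$. A method is called *consistent* if

$$\inf_{\mathcal P(s,\Delta)}\Pr(\widehat{\boldsymbol j}=\boldsymbol j_*)\to1.$$

General methods may be randomized. In proofs of consistency, $\mathrm O_P$ and $\mathrm o_P$ are uniform over the parameters and the designs. These proofs rest on the following bounds.

**Lemma 3.1.** *Let $w_1,\dots,w_p>0$ be functions of $\boldsymbol U$, and put $S_j=\sum_\ell w_\ell\mu_{j\ell}^2$. Let $J\subset\boldsymbol\omega$ be nonrandom and nonempty, and put $x=\log|J|+\sqrt{\log k}$. With probability at least $1-3e^{-\sqrt{\log k}}$,*

$$\sum_\ell w_\ell(z_{j\ell}^2-1)\le2\|w\|_2\sqrt x+2\|w\|_\infty x\quad\text{for all }j\in J\backslash\boldsymbol j_*,$$

$$\sum_\ell w_\ell(z_{j\ell}^2-1)\ge S_j-2\|w\|_2\sqrt x-\sqrt{8\|w\|_\infty S_jx}\quad\text{for all }j\in J.$$

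*Proof.* Condition on $\boldsymbol U$. The cross term $2\sum_\ell w_\ell\mu_{j\ell}g_{j\ell}$ is centered normal with variance at most $4\|w\|_\infty S_j$. Apply the normal tail bound, (2.3) and a union bound. □

For lower bounds we first remove the scales. The argument is of Hunt–Stein type (see Lehmann and Romano (2005)).

**Lemma 3.2.** *Let $\Pi_0$ and $\Pi_1$ be priors for $\boldsymbol\mu$ under which* A1 *holds with probability tending to one. If a consistent KOO method exists, then there are sets $A_j\subset\mathbb R^p$ such that the error probability of the rule $\{j\mid\boldsymbol t_j\in A_j\}$ tends to zero under both priors.*

*Proof.* Let the $\log\sigma_\ell$ be independent and uniform on $[-D,D]$, independently of $\boldsymbol\mu$. The $\ell$th column of $\mathbf E_j$ is

$$e^{\zeta_\ell}(t_{j\ell}\boldsymbol a_j+\boldsymbol o_\ell),\qquad\zeta_\ell=\log\sigma_\ell+\tfrac12\log U_\ell,$$

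where $\boldsymbol o_\ell$ is the direction of $(\mathbf I_n-\mathbf P_{\boldsymbol\omega})\boldsymbol y_\ell$. These directions are uniform on a sphere and independent of the other variables.

Replacing each $\zeta_\ell$ by $\log\sigma_\ell$ changes the joint law of $(\boldsymbol\mu,\boldsymbol t,\boldsymbol\zeta,\boldsymbol o)$ by at most $p\,\mathrm E|\log U_1|/(4D)$ in total variation. Choose $D$ to make this less than $1/n$. After the replacement, $(\boldsymbol\zeta,\boldsymbol o)$ is independent of $(\boldsymbol\mu,\boldsymbol t)$ and has the same law under both priors. Fix it at a value where the sum of the two error probabilities is at most its mean. □

The vectors $\boldsymbol t_j$ share the denominators $\sqrt{U_\ell}$, so errors have to be counted conditionally on $\boldsymbol U$.

**Lemma 3.3.** *Let $J$ be a uniformly chosen $N$-element subset of $\boldsymbol\omega$, independent of $\boldsymbol U$. Suppose that, given $(J,\boldsymbol U)$, the $\boldsymbol t_j$, $j\in J$, are independent and each has a law bounded below by $(c/N)\nu(\cdot\mid\boldsymbol U)$. Here $c>0$, and the measure $\nu(\cdot\mid\boldsymbol U)$ has mass at most one. Then, for any measurable sets $C_j$,*

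$$\Pr(\boldsymbol t_j\in C_j\text{ for some }j\in J)\ge\frac{1-e^{-c}}k\sum_{j=1}^k\mathrm E\,\nu(C_j\mid\boldsymbol U).$$

*Proof.* Put $q=N^{-1}\sum_{j\in J}\nu(C_j\mid\boldsymbol U)\in[0,1]$. The conditional probability is at least $1-e^{-cq}\ge(1-e^{-c})q$. Take expectations. □

Finally we record the lower bound for known variances. Its proof follows Gao and Stoev (2020) and Butucea et al. (2023).

**Lemma 3.4.** *Assume* A2*, an orthogonal design, and $\Delta\le(1-\varepsilon)\Delta_0$ for a fixed $\varepsilon\in(0,1)$. Then no method is consistent, even if $\boldsymbol\Sigma=\mathbf I_p$ is known.*

*Proof.* Choose $s'=\min(s,\lfloor k/2\rfloor)$ true variables uniformly. Give them independent entries $\mu_{j\ell}\sim\mathrm N(0,\tau)$, where $p\tau=(1-\varepsilon/2)\Delta_0$. Then A1 holds with probability tending to one. The likelihood ratio of a row increases with $Z_j=\sum_\ell z_{j\ell}^2$, so the Bayes rule selects the $s'$ largest $Z_j$.

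Cramér's moderate deviation theorem gives $\log\Pr\{\pm(\chi_p^2-p)>2\sqrt{px}\}\sim-x$ for $x\to\infty$, $x=\mathrm O(\log p)$. Hence

$$\max_{j\notin\boldsymbol j_*}Z_j-\min_{j\in\boldsymbol j_*}Z_j=\Delta_0-p\tau+\mathrm o_P(\Delta_0),$$

and the Bayes rule fails with probability tending to one. □

## 4. Threshold of KOO Methods with at Least Five Residual Degrees of Freedom

In this section $m\ge5$ may be bounded or unbounded. Fix $\varepsilon\in(0,1)$ and put

$$v_m=\frac{m-2}{m-4},\qquad w_\ell=\frac{m-2}{U_\ell}.$$

We shall show that the threshold is $\sqrt{v_m}\,\Delta_0$. The formula $\mathrm Ew_\ell^\gamma=(m/2-1)^\gamma\Gamma(m/2-\gamma)/\Gamma(m/2)$ gives

$$\mathrm Ew_\ell=1,\qquad\mathrm Ew_\ell^2=v_m\le3,\qquad\sup_{m\ge5}\mathrm Ew_\ell^{12/5}<\infty.\tag{4.1}$$

Our key statistic is

$$Q_j=\begin{cases}(m-2)\sum_\ell t_{j\ell}^2-p,&\text{if }(m-2)\max_\ell t_{j\ell}^2\le p^{0.45},\\ \infty,&\text{otherwise.}\end{cases}\tag{4.2}$$

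Sums of squared $t$-statistics were used for testing by Srivastava and Du (2008). The added screening is in the spirit of Fan et al. (2015).

**Lemma 4.1.** *Assume* A1, A2*, $m\ge5$ and $\sqrt p\le\Delta=\mathrm O(\sqrt{p\log k})$. For any nonrandom nonempty $J\subset\boldsymbol\omega\backslash\boldsymbol j_*$,*

$$\max_{j\in J}Q_j\le2\sqrt{v_mp\log|J|}+\mathrm o_P(\sqrt{p\log k}).\tag{4.3}$$

*Further,*

$$\min_{j\in\boldsymbol j_*}Q_j\ge\Delta-2\sqrt{v_mp\log s}-\mathrm o_P(\sqrt{p\log k}).\tag{4.4}$$

*Proof.* By (4.1),

$$\sum_\ell w_\ell=p+\mathrm O_P(\sqrt p),\qquad\|w\|_2^2=pv_m\{1+\mathrm o_P(1)\},\qquad\|w\|_\infty=\mathrm O_P(p^{5/12}).$$

Also, $\max_\ell w_\ell^{-1}$ and $\max_{j,\ell}g_{j\ell}^2$ are $\mathrm O_P(\log p)$. Note that $(m-2)t_{j\ell}^2=w_\ell z_{j\ell}^2$ and $5/12<0.45$. Thus, with probability tending to one, $Q_j$ is finite for all $j\notin\boldsymbol j_*$, and infinite for all $j$ with $\max_\ell\mu_{j\ell}^2>p^{0.46}$. Lemma 3.1 now gives (4.3).

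For each remaining true variable, $\sum_\ell\mu_{j\ell}^4\le p^{0.46}\delta_j^2$. By (2.4),

$$\Pr\{S_j\le(1-p^{-0.01})\delta_j^2\}\le\exp(-p^{-0.48}\delta_j^2/6)\le\exp(-p^{0.02}/6).$$

Hence, with probability tending to one, $S_j\ge(1-p^{-0.01})\Delta$ for all these variables. Since $\|w\|_\infty\log k=\mathrm o_P(\Delta)$, Lemma 3.1 gives (4.4). □

*Sufficiency.* Consider the KOO method

$$\widehat{\boldsymbol j}=\{j\mid Q_j>(2+\varepsilon)\sqrt{v_mp\log k}\}.\tag{4.5}$$

By Lemma 4.1 it is consistent for $\Delta=(1+\varepsilon)\sqrt{v_m}\Delta_0$, and therefore for all larger $\Delta$.

*Necessity.* Let the design be orthogonal and $\Delta\le(1-\varepsilon)\sqrt{v_m}\Delta_0$. Suppose that a consistent KOO method exists. We may pass to subsequences. If $m\to\infty$, then $v_m\to1$ and Lemma 3.4 gives a contradiction. So let $m$ be constant. If $s$ is bounded, replacing it by 1 shrinks the parameter set and changes $\Delta_0$ by a factor $1+\mathrm o(1)$. Thus we may assume that $s=1$ or $s\to\infty$.

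Fix $\rho\in(0,1)$ with $\rho^2>1-\varepsilon$, and put

$$\eta_N=\rho\sqrt{\frac{\log N}{v_mp}}\quad(N=k,s),\qquad\kappa=(m-2)(\eta_k+\eta_s)\to0.$$

Let $\Pi_0$ be the point mass at $\boldsymbol\mu=\mathbf O$. Under $\Pi_1$, choose an $s$-element set $J$ uniformly, set the other rows to zero, and let

$$\mu_{j\ell}=\xi_{j\ell}\sqrt{b_{j\ell}-1}\;\tilde g_{j\ell},\quad j\in J.\tag{4.6}$$

Here all the variables are independent, $\xi_{j\ell}$ is Bernoulli with mean $\kappa$, $b_{j\ell}$ follows (2.2), and $\tilde g_{j\ell}\sim\mathrm N(0,1)$. Since $\mathrm E(b-1)=2/(m-4)$,

$$\mathrm E\delta_j^2=\frac{2p\kappa}{m-4}=\rho\sqrt{v_m}\,\Delta_0,\quad j\in J.$$

Apply (2.4) to $\min(\mu_{j\ell}^2,K)$ with a sufficiently large constant $K$. This gives $\Pr(\delta_j^2<\rho\,\mathrm E\delta_j^2)\le e^{-c\sqrt p}$ for some $c>0$. Hence, with probability tending to one, A1 holds and $\boldsymbol j_*=J$. Let $A_j$ be the sets given by Lemma 3.2.

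Let $G$ be the law of $p$ independent variables with density

$$f_m+(m-2)\eta_k(f_{m-2}-f_m).\tag{4.7}$$

We shall show that the rule must both discard and select a vector drawn from $G$.

For one coordinate $(U,z)$, with $w=(m-2)/U$ and $g\sim\mathrm N(0,1)$, define

$$\psi(U,z)=w\,1\{w\le p^{0.45}\}\bigl\{\min(z^2,p^{0.01})-\mathrm E\min(g^2,p^{0.01})\bigr\}.$$

Then $\eta_k\sup|\psi|\to0$. If $z\sim\mathrm N(0,1)$ is independent of $U$, we obtain from (4.1)

$$\mathrm E[\psi\mid U]=0,\qquad\mathrm E\psi^2\to2v_m,\qquad\mathrm E|\psi-w(z^2-1)|=\mathrm O(p^{-0.63}).\tag{4.8}$$

We change the law of one row, together with $\boldsymbol U$, by multiplying the density of each coordinate by $1+u$. There are two cases.

(a) For a row under $\Pi_0$, take $u=\eta_k\psi$ and $N=k$.

(b) For a row in $J$ under $\Pi_1$, take $u=-\eta_s\psi\,1\{\xi=0\}/(1-\kappa)$ and $N=s$.

In both cases $\sup|u|\to0$ and $\mathrm E[u\mid U]=0$. So the new law $\widetilde P$ is a probability, and it leaves the distribution of $\boldsymbol U$ unchanged.

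Before the change, a coordinate of $\boldsymbol t$ has density $f_m$ in case (a). By Lemma 2.1(1), it has density $f_m+\kappa(f_{m-2}-f_m)$ in case (b). By Lemma 2.1(2) and (4.8), the change adds

$$(m-2)\eta_k(f_{m-2}-f_m)\ \text{ in (a)},\qquad-(m-2)\eta_s(f_{m-2}-f_m)\ \text{ in (b)},$$

with an $L_1$ error $\mathrm O(\eta_kp^{-0.63})=\mathrm o(1/p)$. Both results are (4.7). Thus, in both cases, the law of $\boldsymbol t$ under $\widetilde P$ is within $\mathrm o(1)$ of $G$ in total variation.

Next, let $\Lambda=\sum_\ell\log(1+u_\ell)$. We have $p\,\mathrm Eu^2=(2\rho^2+\mathrm o(1))\log N$. Expanding $(1+u)\log(1+u)$ and $(1+u)\log^2(1+u)$ shows that, under $\widetilde P$, $\Lambda$ has mean $(\rho^2+\mathrm o(1))\log N$ and variance $\mathrm O(\log N)$. Hence $\widetilde P(\Lambda\le\log N)\to1$. This also holds for $N=1$, where $\Lambda=0$.

Put

$$\nu(C\mid\boldsymbol U)=\widetilde P(\boldsymbol t\in C,\ \Lambda\le\log N\mid\boldsymbol U).$$

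The original conditional law of $\boldsymbol t$ is at least $\nu(\cdot\mid\boldsymbol U)/N$, and $\mathrm E\nu(C\mid\boldsymbol U)\ge G(C)-\mathrm o(1)$ uniformly in $C$. Lemma 3.3 therefore gives

$$\Pr\nolimits_{\Pi_0}(\text{some variable is selected})\ge\frac{1-e^{-1}}k\sum_jG(A_j)-\mathrm o(1),$$

$$\Pr\nolimits_{\Pi_1}(\text{some }j\in J\text{ is not selected})\ge\frac{1-e^{-1}}k\sum_jG(A_j^c)-\mathrm o(1).$$

The right sides add up to $1-e^{-1}-\mathrm o(1)$, a contradiction. We have proved the following result.

**Theorem 4.1.** *Assume the structure* (2), A2 *and $m\ge5$, and fix $\varepsilon\in(0,1)$.*

(1) *If $\Delta\ge(1+\varepsilon)\sqrt{v_m}\,\Delta_0$, the KOO method* (4.5) *is consistent for every sequence of designs.*

(2) *If $\Delta\le(1-\varepsilon)\sqrt{v_m}\,\Delta_0$ and the designs are orthogonal, no KOO method is consistent.*

The factor $\sqrt{v_m}$ does not occur for the other two structures. For them we define $\delta_j^2$ by the last expression in (2.1).

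**Proposition 4.1.** *Assume the structure* (1) *or* (3)*, and* A2*. If $\Delta\ge(1+\varepsilon)\Delta_0$, a consistent KOO method exists for every sequence of designs and every $m\ge1$.*

*Proof.* We may take $\Delta=(1+\varepsilon)\Delta_0$. Under (1), use the common weight $w=mp/\sum_\ell U_\ell=1+\mathrm O_P(p^{-1/2})$. Select $j$ if the observable quantity $w\sum_\ell z_{j\ell}^2-p$ exceeds $(2+\varepsilon)\sqrt{p\log k}$. Consistency follows from Lemma 3.1.

Under (3), a known rotation gives $p-1$ independent contrasts with a common variance, and one further independent response. Apply the preceding rule to the contrasts, and also select $j$ if $mt^2>p^{1/4}$ for the further response. With probability tending to one, this addition selects no non-true variable, and selects every variable whose noncentrality in that response exceeds $p^{1/3}$. The other true variables have noncentrality at least $\Delta-p^{1/3}$ in the contrasts. □

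## 5. Threshold of KOO Methods with at Most Four Residual Degrees of Freedom

In this section $m\in\{1,2,3,4\}$ is fixed, so that $\log k\sim\log p$. We shall show that consistency is decided by whether $\lambda\to\infty$, where

$$a=p^{2/m},\qquad\lambda=\frac{\Delta}{a\log k\,\log2s}.$$

*Sufficiency.* Suppose that $\lambda\to\infty$. Put $w_\ell=1/U_\ell$ and $e_p=p\,\mathrm E[w_11\{w_1\le a\}]$, and consider

$$\widehat{\boldsymbol j}=\Bigl\{j\Bigm|\sum_\ell t_{j\ell}^2>e_p+\sqrt\lambda\,a\log k\Bigr\}.\tag{5.1}$$

Since $\Pr(w_1>x)=\mathrm O(x^{-m/2})$, only $\mathrm O_P(1)$ weights exceed $a$, and $\|w\|_\infty=\mathrm O_P(a)$. Also, $p\,\mathrm E[w_1^21\{w_1\le a\}]=\mathrm O(a^2\log p)$. It follows that $\|w\|_2$ and $\sum_\ell w_\ell-e_p$ are both $\mathrm O_P(a\sqrt{\log p})$. By Lemma 3.1, the statistics of all the non-true variables are at most $e_p+\mathrm O_P(a\log k)$.

For $j\in\boldsymbol j_*$, put $\bar U_j=\sum_\ell\mu_{j\ell}^2U_\ell/\delta_j^2$. Jensen's inequality gives

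$$S_j\ge\delta_j^2/\bar U_j,\qquad\mathrm Ee^{\bar U_j/4}\le\mathrm Ee^{U_1/4}\le4.$$

Hence $\max_{j\in\boldsymbol j_*}\bar U_j=\mathrm O_P(\log2s)$, and $\lambda a\log k/\min_{j\in\boldsymbol j_*}S_j=\mathrm O_P(1)$. By Lemma 3.1, simultaneously for the true variables,

$$\sum_\ell t_{j\ell}^2\ge e_p+S_j\{1-\mathrm o_P(1)\}-\mathrm O_P(a\log k).$$

Thus (5.1) is consistent.

*Necessity.* Let the design be orthogonal, and let $\lambda\le K$ along a subsequence. A non-true variable can produce one large $t_{j\ell}$ at a response with small $U_\ell$. We match it with a true variable which acts on a single response with large $U_\ell$.

For a level $B\to\infty$, let $H(\cdot\mid\boldsymbol U,\ell)$ be the following product law on $\mathbb R^p$. Its $\ell$th coordinate is uniform on $[\sqrt B,2\sqrt B]$, and its $i$th coordinate is $\mathrm N(0,1/U_i)$ for $i\ne\ell$. Put

$$H=\frac1p\sum_\ell\mathrm E\,H(\cdot\mid\boldsymbol U,\ell).$$

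For an interval $I$, let $\beta_I=\Pr(U_1\in I)$ and $N_I=\#\{\ell\mid U_\ell\in I\}$. Let $H_I(\cdot\mid\boldsymbol U)$ be the average of $H(\cdot\mid\boldsymbol U,\ell)$ over these $N_I$ indices, and zero if $N_I=0$. Since $H(\cdot\mid\boldsymbol U,\ell)$ does not involve $U_\ell$,

$$\mathrm E[N_IH_I(\cdot\mid\boldsymbol U)]=p\beta_IH.\tag{5.2}$$

By the Cauchy–Schwarz inequality, for any measurable sets $C_j$,

$$\Bigl\{\frac1k\sum_jH(C_j)\Bigr\}^2\le\Bigl(1+\frac1{p\beta_I}\Bigr)\frac1k\sum_j\mathrm E\,H_I(C_j\mid\boldsymbol U).\tag{5.3}$$

For $L\ge\frac12\log2$, call a random row of $\boldsymbol\mu$ a *$(B,L)$-spike* if it has exactly one nonzero entry, at a uniformly chosen position, with an independent value uniform on $[\sqrt{BL}/2,4\sqrt{BL}]$. Its noncentrality is at least $BL/4$.

For large $n$, the corresponding $z_{j\ell}$ has density at least $1/(4\sqrt{BL})$ on $[\sqrt{BL},3\sqrt{BL}]$. Given $U_\ell\in[L,2L]$, the density of $t_{j\ell}$ on $[\sqrt B,2\sqrt B]$ is therefore at least $1/(4\sqrt B)$. Thus a $(B,L)$-spike satisfies

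$$\Pr(\boldsymbol t_j\in\cdot\mid\boldsymbol U)\ge\frac{N_I}{4p}H_I(\cdot\mid\boldsymbol U),\qquad I=[L,2L].\tag{5.4}$$

Now take $B=8Ka\log k$ and $L=\frac12\log2s$, so that $BL/4\ge\Delta$. Let $\Pi_0$ be the point mass at zero. Let $\Pi_1$ place independent $(B,L)$-spikes in a uniformly chosen set of $s$ rows. Suppose that a consistent KOO method exists, and take the sets $A_j$ from Lemma 3.2.

Under $\Pi_0$, use $I=[u,2u]$ with $u=\log k/(4B)=1/(32Ka)$. Then $p\beta_I$ has a positive limit. Given $U_\ell\in I$, the density of $t_{j\ell}$ on $[\sqrt B,2\sqrt B]$ is at least

$$\sqrt{\frac u{2\pi}}\,e^{-4uB}\ge\frac1{k\sqrt B}$$

for large $n$. So the conditional law of $\boldsymbol t_j$ is at least $H_I(\cdot\mid\boldsymbol U)/k$. Lemma 3.3 and (5.3) give $k^{-1}\sum_jH(A_j)\to0$.

Under $\Pi_1$, use $I=[L,2L]$. The chi-square density gives $\beta_I\ge ce^{-L}=c(2s)^{-1/2}$ with a constant $c>0$. Hence $p\beta_I\to\infty$, and the event $N_I\ge p\beta_I/2$ has probability tending to one. On this event the coefficient in (5.4) is at least $c'/s$ with a constant $c'>0$. Apply Lemma 3.3 with $\nu=H_I\,1\{N_I\ge p\beta_I/2\}$, and then (5.3). We obtain $k^{-1}\sum_jH(A_j^c)\to0$.

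The two conclusions are incompatible. This establishes the next theorem.

**Theorem 5.1.** *Assume the structure* (2), A2 *and a fixed $m\in\{1,2,3,4\}$. If*

$$\frac{\Delta}{p^{2/m}\log k\,\log2s}\to\infty,\tag{5.5}$$

*the KOO method* (5.1) *is consistent for every sequence of designs. For orthogonal designs,* (5.5) *is necessary for the existence of a consistent KOO method.*

In particular, let $\Delta$ be of exact order $np$, as in Fujikoshi and Sakurai (2022). For fixed $m$, a KOO method consistent for all designs exists if and only if $m\ge2$.

For fixed $m$, the GIC itself is far from these limits. Under the structure (2), the rule (1.2) thresholds $\sum_\ell\log(1+t_{j\ell}^2)$. For a non-true variable this sum is asymptotically normal with standard deviation of order $\sqrt p$. A signal $\sqrt\Delta$ in one response changes it by only $\mathrm O_P(\log(2+\Delta))$. So no penalty gives consistency if $\log(2+\Delta)=\mathrm o(\sqrt p)$. This case lies outside the assumptions of Fujikoshi and Sakurai (2022), who require $c_2<1$ and a signal in every response.

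## 6. Thresholds of General Selection Methods

In this section we show that $m\ge5$ is enough to attain $\Delta_0$, and that $m\le4$ is not enough when $s=k$.

Pooling insignificant effects into the error is an old device (see Bancroft (1944)). Here we need to pool only a few variables, provided that none of them is true. By Lemma 4.1 this requires a signal of about $2\sqrt{v_mp\log s}$. That is less than $\Delta_0$, because $\sqrt{v_m}\le\sqrt3<2$.

Let $m\ge5$ and $r=\lceil\log k\rceil$. The *two-pass method* is as follows.

1. Compute $\widehat J=\{j\mid Q_j\le\frac12\sqrt{p\log k}\}$. If $|\widehat J|<r$, select $\boldsymbol\omega\backslash\widehat J$ and stop.
2. Otherwise delete the variables with the $r$ smallest indices in $\widehat J$. Recompute (4.2) in the reduced model, with $m+r$ in place of $m$. Select the variables whose new statistic exceeds $(2+\varepsilon)\sqrt{p\log k}$.

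The method uses at most $2k$ statistics and does not require $s$.

It suffices to consider $\Delta=(1+\varepsilon)\Delta_0$. By (4.4) and $s\le k$,

$$\min_{j\in\boldsymbol j_*}Q_j\ge\{4-2\sqrt3-\mathrm o_P(1)\}\sqrt{p\log k},$$

and $4-2\sqrt3>1/2$. Let $J_0$ consist of the first $r$ non-true variables, or of all of them if there are fewer than $r$. This set is nonrandom, and $\log r=\mathrm o(\log k)$. Together with (4.3), we obtain

$$\Pr(J_0\subset\widehat J\subset\boldsymbol\omega\backslash\boldsymbol j_*)\to1.$$

On this event, if $|J_0|<r$, the method stops with the correct answer. Otherwise it deletes exactly $J_0$.

The model with $J_0$ deleted is a fixed, correctly specified model. By (2.1), the deletion does not decrease any remaining noncentrality. Since $v_{m+r}\to1$, Lemma 4.1 applied to this model shows that the second pass is correct with probability tending to one.

If $s=\mathrm o(k)$, the first pass can be avoided for every $m\ge1$. Choose $r\to\infty$ with $rs/k\to0$, and delete $r$ variables at random. With probability tending to one none of them is true, and the argument for the second pass applies. We summarize these conclusions.

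**Theorem 6.1.** *Assume the structure* (2) *and* A2*. Let $\Delta\ge(1+\varepsilon)\Delta_0$ for a fixed $\varepsilon\in(0,1)$. For every sequence of designs:*

(1) *if $m\ge5$, the two-pass method is consistent for every $s\le k$;*

(2) *if $s=\mathrm o(k)$, the method with random deletion is consistent for every $m\ge1$.*

*By Lemma 3.4, the factor $1+\varepsilon$ cannot be replaced by $1-\varepsilon$ for orthogonal designs.*

Now let $m\le4$ be fixed, let $s=k$, and let the design be arbitrary. Suppose that a consistent method exists. We first reduce its decision on the variable 1 to a test based on $\boldsymbol t_1$.

Let the first row $\boldsymbol\mu_1'$ of $\boldsymbol\mu$ be either zero, or drawn from a prior with $\Pr(\delta_1^2\ge\Delta)\to1$. Draw the scales as in Lemma 3.2, and put

$$\mathbf X\boldsymbol\Theta=\boldsymbol a_1\boldsymbol\mu_1'\boldsymbol\Sigma^{1/2}+M\mathbf P_{\boldsymbol\omega\backslash1}\mathbf G_0,$$

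where $\mathbf G_0$ is an independent standard normal matrix. Fix $n$ and let $M\to\infty$. For $j\ge2$ we have $\mathbf P_{\boldsymbol\omega\backslash1}\boldsymbol a_j\ne\mathbf 0$, so $\delta_j^2\to\infty$ in probability.

Given $(\boldsymbol\mu_1,\boldsymbol\Sigma)$, the matrix $\mathbf P_{\boldsymbol\omega\backslash1}\mathbf Y$ is independent of $\mathbf E_1$. Its columns are independent $\mathrm N(\mathbf 0,(M^2+\sigma_\ell^2)\mathbf P_{\boldsymbol\omega\backslash1})$. The scales are bounded for fixed $n$. So, for large $M$, replacing $M^2+\sigma_\ell^2$ by $M^2$ costs at most $1/n$ in total variation. This matrix then acts only as an independent randomization. The proof of Lemma 3.2 now gives a set $A$ such that

$$\Pr(\boldsymbol t_1\in A)\to0\ \text{ if }\boldsymbol\mu_1=\mathbf 0,\qquad\Pr(\boldsymbol t_1\in A)\to1\ \text{ under the prior.}\tag{6.1}$$

We use the second moment method for mixtures (see Ingster and Suslina (2003)). If a law has a likelihood ratio with bounded second moment with respect to $f_m^{\otimes p}$, then its probability of $A$ also tends to zero.

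First let $m\le3$ and $\Delta\le Kp^{2/m}$ along a subsequence. Take a $(B,1)$-spike with $B=4Kp^{2/m}$. By (5.2) and (5.4), the law of $\boldsymbol t_1$ is at least $\beta_{[1,2]}H/4$. Let $h$ be the uniform density on $[\sqrt B,2\sqrt B]$. The likelihood ratio of $H$ is $p^{-1}\sum_\ell h(t_\ell)/f_m(t_\ell)$, and its second moment is at most

$$1+\frac1p\int\frac{h^2}{f_m}=1+\mathrm O(B^{m/2}/p)=\mathrm O(1).$$

Thus $H(A^c)\to1$, which contradicts (6.1).

Next let $m=4$ and $\Delta\le K\sqrt{p\log p}$ along a subsequence. Use (4.6) for $\boldsymbol\mu_1$ with $\kappa=8K/\sqrt{p\log p}$, but set an entry to zero when its $b$ exceeds $T=p^{1/4}$. As $b$ has density $b^{-2}$,

$$\mathrm E\delta_1^2\sim p\kappa\log T=2K\sqrt{p\log p},\qquad\mathrm{Var}(\delta_1^2)\le3p\kappa T=\mathrm o(p).$$

So $\Pr(\delta_1^2\ge\Delta)\to1$. The coordinates of $\boldsymbol t_1$ are independent with density $(1-\kappa\int h)f_4+\kappa h$, where now

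$$h(t)=\int_1^Tb^{-5/2}f_4(t/\sqrt b)\,db.$$

Lemma 2.1(1) gives $h\le f_2\le(1+t^2)f_4$. The bound $f_4(t/\sqrt b)\le b^{5/2}f_4(t)$ gives $h\le Tf_4$. Hence

$$\int\frac{h^2}{f_4}\le\int f_2(t)\min(1+t^2,T)\,dt=\mathrm O(\log p).$$

The likelihood ratio has second moment at most $\{1+\mathrm O(\kappa^2\log p)\}^p=\mathrm O(1)$. This again contradicts (6.1), and we obtain our last theorem.

**Theorem 6.2.** *Assume the structure* (2), A2*, a fixed $m\le4$, and $s=k$. For any sequence of designs, a consistent method can exist only if*

$$\Delta/p^{2/m}\to\infty\quad(m=1,2,3),\qquad\Delta/\sqrt{p\log p}\to\infty\quad(m=4).$$

*In particular, no constant multiple of $\Delta_0$ is sufficient.*

## 7. Concluding Remarks

The three covariance structures have the same worst-case threshold $\Delta_0$ when $m\to\infty$, but they differ when $m$ is bounded. With different variances, Theorems 4.1 and 5.1 give the worst-case limit of KOO methods for every $m\ge1$ and every $s$. With no sparsity assumption, five is the smallest number of residual degrees of freedom for which some method attains the threshold for known variances.

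For $m\le4$ and $s=k$, we have determined the threshold of general methods only up to logarithmic factors. Their threshold is also not determined here when $m\le4$ and $s<k$ is of order $k$. Our lower bounds for KOO methods use orthogonal designs, and other designs may allow smaller signals. All the results assume normal errors.
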